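# THE LARGEST CONVEX FAMILY OF NONSINGULAR TRANSFORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a square sparsifying transform requires a device that keeps the transform invertible, and the usual log-determinant penalty is non-convex. Ravishankar and Bresler obtained a convex problem from an identity plus skew-symmetric structure that they had seen in experiments. In this work, we ask whether another convex family of invertible matrices could represent more transforms. We show that their structure is optimal once the identity is relaxed to a positive definite matrix. For a Gaussian target with any mean and any level of white noise, in every dimension, a rotation of this cone has both the largest probability of containing the target and the smallest mean squared error. There are no other optimizers, up to closure. Consequently, convex models of a perturbed analytical transform break down exactly when the perturbation has half the energy of the transform. Beyond that point, even $e^{cn^2}$ models are insufficient. We also find the best convex majorant of the log-determinant penalty. The main tool is a new inequality comparing a convex set with its central sections.

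***Index Terms*—** Sparsifying transforms, Convex learning, Nonsingular matrices, Gaussian measure

## 1. INTRODUCTION

A doubly sparse transform has the form $W=B\Phi$, where $\Phi$ is an orthonormal analytical transform such as the DCT, and the sparse matrix $B\in\mathbb R^{n\times n}$ is adapted to data [1]. Degenerate solutions are usually excluded by penalizing $-\log|\det B|$ [1] or by constraining the condition number [2]. Both devices are non-convex.

Ravishankar and Bresler [3] instead took $B=I+A$, with $A$ exactly or nearly skew-symmetric. In the exact case, these matrices form a convex set whose singular values are all at least one, so no barrier is needed. Their choice was empirical, and there are many alternatives. Triangular or strictly diagonally dominant matrices with positive diagonal also form convex sets of invertible matrices, as do their images under arbitrary changes of bases. We ask which such set is the largest.

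The closest earlier results are algebraic. An affine space of nonsingular matrices has dimension at most $n(n-1)/2$, and the extremal spaces are classified [4]. Dimension does not separate the skew-symmetric family from the unit triangular one, since both attain the bound. For convex sets, there are tests of nonsingularity [5], and Lyapunov cones such as $\{B:B+B^T\succ0\}$ are known to be maximal under inclusion among open nonsingular convex cones [6]. To our knowledge, the extremal problems for measure and for approximation error have not been studied.

In this work, we solve both problems exactly. For measure, we combine the polar decomposition with the section argument of Spingarn [7] and Milman and Pajor [8]. Such results, including the recent sharp Gaussian Rogers–Shephard–Spingarn inequality [9], concern the measures of the sets themselves. They do not directly control approximation, because a neighborhood of a nonsingular family may contain singular matrices. We therefore prove a section inequality for the distance to a convex set (Theorem 3).

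## 2. CONVEX TRANSFORM MODELS

### 2.1. Problem Formulations

We write $B_s=(B+B^T)/2$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $d(\cdot,K)$ is the Euclidean (Frobenius) distance to $K$. Multiplication by $\Phi$ preserves distances and singular values, so we work with $B$.

For $\delta\ge0$, a *$\delta$-model* is a nonempty convex set of nonsingular $n\times n$ matrices, each with $\sigma_n\ge\delta$. A *model* is a $0$-model. Our main example is
$$\mathcal A_\delta=\{B: B_s\succ\delta I\}.$$
It is a $\delta$-model because $\|Bx\|_2\ge x^TBx>\delta$ for unit $x$. The closure of $\mathcal A_1$ is the exactly skew-symmetric family of [3] plus the positive semidefinite cone.

Models arise whenever a fixed convex regularizer guarantees a lower bound on $\sigma_n$. For data $Z$ and a weight $\xi>0$, the data term of [3] is
$$\ell_Z(B)=\min_X\ \|BZ-X\|_F^2+\xi\|X\|_1 .$$

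**Proposition 1.** *Let $\rho:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ be proper, convex and bounded below, and let $\delta>0$. If $\ell_Z+\rho$ has a minimizer with $\sigma_n\ge\delta$ for every $Z$, then $\{\rho<\infty\}$ is a $\delta$-model.*

*Proof.* Suppose that $\rho(M)<\infty$ and $\|Mx\|_2<\delta$ for a unit vector $x$. Let $Z$ consist of $N$ copies of $\xi x/(2\delta)$. Bounding $\ell_1$ norms below by $\ell_2$ norms gives $\ell_Z(B)\ge N\xi^2/4$ whenever $\sigma_n(B)\ge\delta$. On the other hand, $\ell_Z(M)\le (N\xi^2/4)\|Mx\|_2^2/\delta^2$. For large $N$, the matrix $M$ has a smaller objective than every such $B$, a contradiction. ∎

We describe the unknown target by
$$T=C+\tau G,$$
where $C$ is fixed, $\tau>0$, and $G$ has independent standard Gaussian entries. The choice $C=I$ describes a perturbation of the analytical transform, while $C=0$ expresses no prior knowledge. We pose three problems over all $\delta$-models $K$.

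$$\text{(Q1)}\quad \max_K\ p(K),\qquad p(K)=\mathbb P(T\in K)$$

$$\text{(Q2)}\quad \min_K\ e(K),\qquad e(K)=\mathbb E\,d(T,K)^2$$

$$\text{(Q3)}\quad \max_K\ z_\beta(K),\qquad z_\beta(K)=\mathbb E\,e^{-\beta d(T,K)^2/2}$$

Here $\beta>0$, and (Q3) interpolates between the first two problems.

### 2.2. Solutions and Properties

**The Optimal Model.** Fix an orthonormal $Q_C$ such that $Q_C^TC$ is symmetric positive semidefinite, i.e., a polar factor of $C$. Let $K_*=Q_C\mathcal A_\delta$.

**Theorem 1.** *For every $\delta$-model $K$ and every $\beta>0$,*
$$p(K)\le p(K_*),\qquad e(K)\ge e(K_*),\qquad z_\beta(K)\le z_\beta(K_*). \tag{1}$$
*Equality holds in any one of these if and only if $\overline K=Q\overline{\mathcal A_\delta}$ for a polar factor $Q$ of $C$.*

For $C=I$, the optimizer is thus $\mathcal A_\delta$ at every noise level. The optimal values are explicit. Let $H=G_s$, which is a matrix from the Gaussian orthogonal ensemble, and let $\Sigma=\mathrm{diag}(\sigma_i(C))$. Then $d(T,K_*)^2$ has the law of
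$$\sum_i\big(\delta-\lambda_i(\Sigma+\tau H)\big)_+^2 . \tag{2}$$

For example, take $C=0$, $\tau=1$ and $\delta=0$. A convex set of invertible matrices then has Gaussian measure at most $\mathbb P(H\succ0)$, which is $3^{-n^2/4+o(n^2)}$ [10]. Since $H$ and $-H$ have the same law, we also get
$$\mathbb E\,d(G,K)^2\ge \tfrac12\mathbb E\|H\|_F^2=\frac{n(n+1)}4 . \tag{3}$$
Every model therefore misses over a quarter of the energy of $G$. The triangular model misses half. For cones, (3) says that the largest possible statistical dimension [11] is $(3n^2-n)/4$.

Theorem 1 also controls every approximation tolerance.

**Corollary 1.** *For every $\delta$-model $K$ and every $t\ge0$,*
$$\mathbb P\big(d(T,K)\le t\big)\le\big(1-\log p(K_*)\big)\ \mathbb P\big(d(T,K_*)\le t\big).$$

For $\delta=0$, the prefactor is $O(n^2)$, because $p(K_*)\ge\mathbb P(H\succ0)$. It does not affect probabilities on the exponential scale $n^2$.

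**The Reach of Convex Models.** Let $C=I$ and $\tau^2=\theta/n$. Then $\theta$ is the expected energy of the perturbation divided by that of the analytical transform. Define
$$\Delta(\theta)=\frac2\pi\int_{-1}^1\big(\sqrt{2\theta}\,x-1\big)_+^2\sqrt{1-x^2}\,dx,$$
which is positive exactly when $\theta>1/2$. Permuting and scaling the rows of a transform preserves sparsity, so we allow these operations too. A *relabeling* is a permutation matrix times a diagonal matrix whose diagonal entries have magnitudes in $[e^{-n},e^n]$.

**Corollary 2.** *Fix $\theta>0$, take $\delta=0$, and let $n\to\infty$. Then $\min_K e(K)/n\to\Delta(\theta)$. If $\theta<1/2$, then $p(\mathcal A_0)\to1$.*

*If $\theta>1/2$ and $0\le\epsilon<\sqrt{\Delta(\theta)}$, there is $c>0$ for which the following holds for large $n$. Given any fixed list of at most $e^{cn^2}$ models, with probability at least $1-e^{-cn^2}$,*
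$$\|T-\Lambda B\|_F>\epsilon\sqrt n$$
*for all $B$ in all the listed models and all relabelings $\Lambda$.*

The error also remains substantial for perfectly conditioned targets.

**Corollary 3.** *If $U$ is a Haar distributed orthonormal matrix, then $\mathbb E\,d(U,K)^2\ge n/16$ for every model $K$.*

**The Optimal Barrier.** One may also seek a convex penalty that is at least as strong as the log-determinant. For $\alpha>0$, let $\rho_*(B)=-\alpha\log\det (Q_C^TB)_s$ on $Q_C\mathcal A_0$, and let $\rho_*=+\infty$ elsewhere. This function is convex. It majorizes $-\alpha\log|\det B|$ by the Ostrowski–Taussky inequality: for $S\succ0$ and skew-symmetric $A$,
$$\det(S+A)=\det S\,\det(I+S^{-1/2}AS^{-1/2})\ge\det S .$$

**Theorem 2.** *If $\rho:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ is convex and $\rho(B)\ge-\alpha\log|\det B|$ for all $B$, then $\mathbb E\,e^{-\rho(T)}\le\mathbb E\,e^{-\rho_*(T)}$.*

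With $C=0$ and $\tau^2=1/(2\alpha)$, this concerns the regularizer $-\alpha\log|\det B|+\alpha\|B\|_F^2$ of [1]. Among all convex majorants of its first term, $-\alpha\log\det B_s$ retains the most mass of the associated prior.

**A Section Inequality.** Theorem 1 rests on a result about general convex sets. Let $K\subset\mathbb R^N$ be nonempty, closed and convex, with nearest point map $\pi_K$. Let $X$ be Gaussian with any mean and covariance $\tau^2I$. For a weight $w\ge0$, define the center
$$b(w)=\frac{\mathbb E[w(X)\,\pi_K(X)]}{\mathbb E\,w(X)} .$$
We write $X_V$ for the orthogonal projection of $X$ onto an affine subspace $V$.

**Theorem 3.** *In each case below, $b(w)$ lies in the relative interior $\mathrm{ri}\,K$, and the inequality holds for every affine subspace $V$ containing $b(w)$.*

*(a) For $w=1_K$, assuming $\mathbb P(X\in K)>0$,*
$$\mathbb P(X\in K)\le\mathbb P(X_V\in K\cap V).$$

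*(b) For $w=e^{-\beta d(\cdot,K)^2/2}$ with $\beta>0$,*
$$\mathbb E\,e^{-\beta d(X,K)^2/2}\le\mathbb E\,e^{-\beta d(X_V,K\cap V)^2/2}.$$

*(c) For $w=1$,*
$$\mathbb E\,d(X,K)^2\ge\mathbb E\,d(X_V,K\cap V)^2 .$$

Part (a) is the known argument of [7, 8]. We believe that (b) and (c) are new. Their right sides involve the distance to the section $K\cap V$, which can be much larger than the distance to $K$.

## 3. PROOFS

We use standard facts about relative interiors and recession cones [12], and three classical results.

- Marginals of log-concave functions are log-concave (Prékopa [13]).
- If a probability measure has density proportional to $e^{-\psi}$, with $\psi$ smooth and $\nabla^2\psi\succ0$, then $\mathrm{Var}\,f\le\mathbb E\langle(\nabla^2\psi)^{-1}\nabla f,\nabla f\rangle$ for smooth square integrable $f$ (Brascamp–Lieb [14]).
- Every square matrix satisfies $\lambda_i(M_s)\le\sigma_i(M)$ for all $i$ (Fan–Hoffman [15]).

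### 3.1. The Section Inequality

**Lemma 1** (cf. [7, 8]). *Let $w$ be log-concave with at most polynomial growth and $\mathbb E\,w(X)>0$. If $V$ contains $b=\mathbb E[Xw(X)]/\mathbb E\,w(X)$, then $\mathbb E\,w(X)\le\mathbb E\,w(X_V)$.*

*Proof.* Translate so that $b=0$. Then $Y=X-X_V$ is independent of $X_V$, and $\varphi(a)=\mathbb E\,w(X_V+a)$ is log-concave on $V^\perp$. Put $z=\mathbb E\,\varphi(Y)=\mathbb E\,w(X)$. The law of $Y$ reweighted by $\varphi/z$ has mean zero. Jensen's inequality, first for $\log\varphi$ and then for $u\log u$, gives
$$\log\varphi(0)\ge z^{-1}\mathbb E[\varphi(Y)\log\varphi(Y)]\ge\log z. \qquad ∎$$

**Lemma 2.** *Let $F:\mathbb R^N\to\mathbb R$ be convex with a $\beta$-Lipschitz gradient. Let $\mu$ have density proportional to $e^{-\psi}$, where $\psi(x)=F(x)+\|x-x_0\|^2/2$. Put $y=\nabla F(x)$ and $m=x-y/\beta$. Then $\mathrm{Cov}_\mu(u^Ty,u^Tm)\ge0$ for every $u$.*

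*Proof.* Suppose first that $F$ is smooth, and let $J=\nabla^2F$, so that $0\preceq J\preceq\beta I$. Integration by parts gives $\mathrm{Cov}_\mu(u^Ty,u^T\nabla\psi)=\mathbb E_\mu\, u^TJu$. Since $m=\nabla\psi-(1+1/\beta)y+x_0$,
$$\mathrm{Cov}_\mu(u^Ty,u^Tm)=\mathbb E_\mu\,u^TJu-(1+1/\beta)\,\mathrm{Var}_\mu(u^Ty).$$
This is non-negative, because the Brascamp–Lieb inequality yields
$$\mathrm{Var}_\mu(u^Ty)\le\mathbb E_\mu\,u^TJ(I+J)^{-1}Ju\le\frac\beta{1+\beta}\,\mathbb E_\mu\,u^TJu .$$
For general $F$, convolve with even, compactly supported mollifiers. This preserves the hypotheses and approximates both $F$ and $\nabla F$ uniformly, so the covariances converge. ∎

**Proof of Theorem 3.** The center $b=b(w)$ belongs to $K$. If $b\notin\mathrm{ri}\,K$, some linear functional $l$ is non-constant on $K$ and is maximized over $K$ at $b$. Then $l(\pi_K(x))=l(b)$ almost everywhere for the weighted measure, and hence on its support by continuity. In all three cases the support contains $K$, a contradiction. Part (a) is Lemma 1.

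For (b), we stretch $K$ in the directions normal to $V$ and keep it centered with a linear tilt. Centering by minimizing over tilts is an established device; see [9] and its references. Rescale so that $\tau=1$, adjusting $\beta$, and translate so that $b=0$. Let $P$ be the orthogonal projector onto $V^\perp$, and let $\mathcal U$ be the linear span of $PK$. For $r\ge0$ and $v\in\mathcal U$, define
$$L_r=I+(e^r-1)P,\qquad K_r=L_rK,$$
$$F_{r,v}(x)=\min_{m\in K_r}\Big\{\langle v,m\rangle+\frac\beta2\|x-m\|^2\Big\},\qquad g(r,v)=\log\mathbb E\,e^{-F_{r,v}(X)} .$$

*Derivatives.* The minimizer is $m=\pi_{K_r}(x-v/\beta)$. Thus $F_{r,v}$ is convex in $x$, with the $\beta$-Lipschitz gradient $y=\beta(x-m)$. Since $0\in K_r$, we have
$$\|m\|\le\|x\|+\|v\|/\beta,\qquad F_{r,v}(x)\ge\langle v,x\rangle-\|v\|^2/(2\beta). \tag{4}$$
Write $m=L_rk$ with $k$ in the fixed set $K$. The minimizing $k$ is unique and locally bounded, so it is continuous in $(r,v,x)$. The envelope theorem gives $\nabla_vF=Pm\in\mathcal U$ and $\partial_rF=\langle v-y,Pm\rangle$. By (4), we may differentiate under the expectation. Hence $g$ is continuously differentiable, and
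$$\nabla_vg=-\mathbb E_\mu Pm,\qquad \partial_rg=\mathbb E_\mu\langle y-v,Pm\rangle, \tag{5}$$
where $\mu$ is the law of $X$ reweighted by $e^{-F_{r,v}}$.

*Centering.* Since $0\in\mathrm{ri}\,K$, there is a polytope $K'\subset K$ such that $PK'$ contains a ball of some radius $a>0$ about $0$ in $\mathcal U$. For $v\ne0$, test the minimum at $L_rk$, where $k\in K'$ and $Pk=-av/\|v\|$. This gives $g(r,v)\ge a\|v\|-O(1)$, uniformly for bounded $r$. Therefore
$$h(r)=\min_{v\in\mathcal U}g(r,v)$$
is attained, the minimizers stay bounded for bounded $r$, and $h$ is locally Lipschitz.

The function $F_{r,v}(x)$ is concave in $v$, so $g$ is convex in $v$ by Hölder's inequality. By (5), $\nabla_vg(0,0)=-Pb=0$. Thus $h(0)=g(0,0)$.

*Monotonicity.* Let $h$ be differentiable at $r>0$, and let $v$ attain $h(r)$. The non-negative function $g(\cdot,v)-h$ vanishes at $r$, so $h'(r)=\partial_rg(r,v)$. Also, $\mathbb E_\mu Pm=0$ by (5). For an orthonormal basis $\{u_j\}$ of $V^\perp$, Lemma 2 now gives
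$$h'(r)=\sum_j\mathrm{Cov}_\mu(u_j^Ty,u_j^Tm)\ge0 .$$
It follows that $g(0,0)=h(0)\le h(r)\le g(r,0)$ for all $r\ge0$. In other words,
$$\mathbb E\,e^{-\beta d(X,K)^2/2}\le\mathbb E\,e^{-\beta d(X,K_r)^2/2}. \tag{6}$$

*Limit.* Fix $x$, and write $\pi_{K_r}(x)=L_rk_r$. By (4), $\|k_r\|\le\|x\|$ and $\|Pk_r\|\le e^{-r}\|x\|$. All limit points of $k_r$ as $r\to\infty$ therefore lie in $K\cap V$. Since $d(x,K_r)\ge\|x_V-(k_r)_V\|$, we get
$$\liminf_{r\to\infty}d(x,K_r)\ge d(x_V,K\cap V).$$
The integrands in (6) are at most one, so the reverse Fatou lemma proves (b).

For (c), let $b_\beta$ be the center in (b). It converges to $b(1)$ as $\beta\downarrow0$. Put $V_\beta=V+b_\beta-b(1)$ and $f_\beta(u)=(2/\beta)(1-e^{-\beta u/2})\le u$. Part (b) gives
$$\mathbb E\,d(X,K)^2\ge\mathbb E\,f_\beta\big(d(X_{V_\beta},K\cap V_\beta)^2\big).$$
For fixed $x$, the nearest points in $K\cap V_\beta$ stay bounded, because $b_\beta\in K\cap V_\beta$. Their limit points lie in $K\cap V$. Since $f_\beta(u)\to u$ locally uniformly, Fatou's lemma proves (c). ∎

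### 3.2. The Optimal Model and Barrier

**Proof of Theorem 1.** Fix one of the three criteria. For (Q1), we may assume $p(K)>0$. Taking closures changes none of the criteria. Let $b$ be the corresponding center of $\overline K$ in Theorem 3, with $X=T$. Then $b\in\mathrm{ri}\,\overline K\subset K$, so $b=QS_0$ with $Q$ orthonormal and $S_0\succ0$. We use the subspace
$$V=\{QS:S=S^T\}\ni b .$$

*The section.* Suppose that $QS\in\overline K\cap V$. For $0\le t<1$, the matrix $Q((1-t)S_0+tS)$ lies in $\mathrm{ri}\,\overline K\subset K$. The symmetric matrices $(1-t)S_0+tS$ are thus nonsingular, and by continuity they stay positive definite. Their eigenvalues are then singular values, so they are at least $\delta$. Letting $t\to1$ gives
$$\overline K\cap V\subset\{QS:S\succeq\delta I\}. \tag{7}$$
We have $T_V=Q(Q^TT)_s$, and its distance to the right side of (7) equals $d(T,Q\mathcal A_\delta)$. By Theorem 3, the model $Q\mathcal A_\delta$ is at least as good as $K$.

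*The rotation.* Let $D=\mathrm{diag}(\lambda_i((Q^TC)_s))$. By orthogonal invariance, $d(T,Q\mathcal A_\delta)^2$ has the law of (2) with $D$ in place of $\Sigma$. The Fan–Hoffman inequality gives $D\preceq\Sigma$, with equality for $Q=Q_C$. Eigenvalues are monotone in the semidefinite order, which proves (1).

*Equality.* If $D\ne\Sigma$, there is a nonempty open set of $H$ on which $\Sigma+\tau H\succ\delta I$ but $\lambda_n(D+\tau H)<\delta$. The last comparison is then strict. Equality therefore forces $D=\Sigma$. In that case $\|(Q^TC)_s\|_F=\|Q^TC\|_F$, so $Q^TC$ is symmetric, and its eigenvalues are non-negative. Hence $Q$ is a polar factor of $C$.

The inclusion (7) must also be an equality. Otherwise, its right side contains an open subset of $V$ at positive distance from its left side, and the first comparison is strict. Consequently, $QR$ is a recession direction of $\overline K$ for every $R\succeq0$. It follows that $Q(M+R)\in\mathrm{ri}\,\overline K\subset K$ whenever $QM\in\mathrm{ri}\,\overline K$.

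Fix such an $M$ and a unit vector $x$, and put $a=x^TMx$. For any $a'>a$, set
$$q=a'x-Mx,\qquad R=qq^T/(a'-a).$$
Then $R\succeq0$ and $(M+R)x=a'x$. Thus $a'\ne0$ and $|a'|\ge\delta$ for every $a'>a$, which forces $a\ge\delta$. We conclude that $\overline K\subset Q\overline{\mathcal A_\delta}$. A proper inclusion would leave out an open set and make $K$ strictly worse, so the two sets coincide. Conversely, every polar factor gives the law (2). ∎

**Overcomplete Transforms.** The inequalities (1) also hold for convex sets of tall matrices with $n$ columns, full column rank, and $\sigma_n\ge\delta$. In the proof, $Q$ and $Q_C$ then have orthonormal columns, and $Q\mathcal A_\delta$ is replaced by $\{B:Q^TB\in\mathcal A_\delta\}$. The only additional fact needed is $\sigma_i(Q^TC)\le\sigma_i(C)$. The optimal values are still given by (2), so for given $\Sigma$ and $\tau$, extra rows bring no gain.

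**Proof of Theorem 2.** The function $w=e^{-\rho}\le|\det|^\alpha$ is log-concave, and we may assume $\mathbb E\,w(T)>0$. The point $b$ of Lemma 1 lies in the interior of the model $\{w>0\}$. Choose $Q$ and $V$ from $b$ as above. By (7), every symmetric $S$ satisfies
$$w(QS)\le\Gamma(S):=\prod_i\lambda_i(S)_+^\alpha .$$
The function $\Gamma$ is monotone in the semidefinite order. Lemma 1 and $D\preceq\Sigma$ give
$$\mathbb E\,w(T)\le\mathbb E\,\Gamma(D+\tau H)\le\mathbb E\,\Gamma(\Sigma+\tau H)=\mathbb E\,e^{-\rho_*(T)}. \qquad ∎$$

### 3.3. The Corollaries

**Proof of Corollary 1.** The case $t=0$ follows from (1), so let $t>0$. The function $\Psi(u)=\mathbb P(d(T,K_*)^2\le u)$ is strictly increasing on $[0,\infty)$, and it is log-concave by Prékopa's theorem. A supporting line of $\log\Psi$ at $t^2$ gives $\kappa>0$ and $q$ such that $\Psi(u)\le qe^{\kappa u}$, with equality at $u=t^2$. In particular, $p(K_*)\le q\le1$. Hence
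$$z_{2\kappa}(K_*)=\kappa\int_0^\infty e^{-\kappa u}\Psi(u)\,du\le\kappa\int_0^\infty\min(q,e^{-\kappa u})\,du=q(1-\log q).$$
Markov's inequality and (1) now give
$$\mathbb P(d(T,K)\le t)\le e^{\kappa t^2}z_{2\kappa}(K_*)\le\Psi(t^2)\big(1-\log p(K_*)\big). \qquad ∎$$

**Proof of Corollary 2.** The mean spectral distribution of $H/\sqrt{2n}$ converges, with all moments, to the semicircle law on $[-1,1]$. The smallest eigenvalue of $H/\sqrt{2n}$ converges to $-1$ in probability [16]. With (1) and (2), this proves the first two claims.

Choose $\epsilon<\epsilon_1<\epsilon_2<\sqrt{\Delta(\theta)}$. The distance $d(T,K)$ is a $\tau$-Lipschitz function of $G$, so its variance is at most $\tau^2$. By (1), $\mathbb E\,d(T,K)\ge\epsilon_2\sqrt n$ for large $n$, uniformly over models. Gaussian concentration gives
$$\mathbb P\big(d(T,K)\le\epsilon_1\sqrt n\big)\le e^{-(\epsilon_2-\epsilon_1)^2n^2/(2\theta)}. \tag{8}$$

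Round the magnitudes of the nonzero entries of a relabeling $\Lambda$ up to integer powers of $1+1/n$. This gives $\Lambda'=R\Lambda$, where $R$ is diagonal and $\|R-I\|_2\le1/n$. There are $e^{O(n\log n)}$ possible matrices $\Lambda'$, and each $\Lambda'K$ is a model.

If $\|T-\Lambda B\|_F\le\epsilon\sqrt n$ and $\|T\|_F\le n$, then $\|T-\Lambda'B\|_F\le\epsilon_1\sqrt n$ for large $n$. The event $\|T\|_F>n$ has probability $e^{-\Omega(n^3)}$. A union bound in (8), over the list and over $\Lambda'$, proves the claim with $c=(\epsilon_2-\epsilon_1)^2/(6\theta)$. ∎

**Proof of Corollary 3.** Enlarge $K$ to the model $\bigcup_{t>0}tK$, so that $d(\cdot,K)^2$ is convex and homogeneous of degree two. In law, $G=U_1\Sigma_GU_2^T$, where $U_1,U_2$ are Haar distributed and the three factors are independent. Given $\Sigma_G$, the matrix $\Sigma_G/\sigma_1(G)$ is a convex combination of diagonal sign matrices. Therefore
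$$\mathbb E\,d(G,K)^2\le\mathbb E\,\sigma_1(G)^2\cdot\mathbb E\,d(U,K)^2 .$$
Since $\mathbb E\,\sigma_1(G)\le2\sqrt n$ [17] and $\mathrm{Var}\,\sigma_1(G)\le1$, the first factor is at most $4n+1$. The claim follows from (3). ∎

## 4. CONCLUSIONS

We determined the best convex family of nonsingular transforms for a Gaussian target, both for exact representation and for approximation. It consists of the matrices with positive definite symmetric part, rotated to align with the mean. This gives the skew-symmetric structure of [3] an optimality property that does not depend on image statistics, and it locates the limit of all such families at relative perturbation energy $1/2$.

The bounds concern families that are fixed in advance and guarantee invertibility. They do not cover data-dependent constraints, or programs whose feasible sets contain singular matrices, such as the soft skew-symmetry penalty in [3]. We leave open the optimal model for sparse random targets, the sharp constant for orthonormal targets, and whether the prefactor in Corollary 1 can be removed.

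## 5. REFERENCES

[1] S. Ravishankar and Y. Bresler, "Learning doubly sparse transforms for images," *IEEE Trans. Image Process.*, vol. 22, no. 12, pp. 4598–4612, 2013.

[2] T. Pistol, "Learning doubly sparse explicitly conditioned transforms," arXiv:2606.10975, 2026.

[3] S. Ravishankar and Y. Bresler, "Doubly sparse transform learning with convergence guarantees," in *Proc. IEEE ICASSP*, 2014.

[4] C. de Seguins Pazzis, "Large affine spaces of non-singular matrices," *Trans. Amer. Math. Soc.*, vol. 365, pp. 2569–2596, 2013.

[5] C. R. Johnson and M. J. Tsatsomeros, "Convex sets of nonsingular and P-matrices," *Linear and Multilinear Algebra*, vol. 38, 1995.

[6] N. Cohen and I. Lewkowicz, "Convex invertible cones and the Lyapunov equation," *Linear Algebra Appl.*, vol. 250, pp. 105–131, 1997.

[7] J. E. Spingarn, "An inequality for sections and projections of a convex set," *Proc. Amer. Math. Soc.*, vol. 118, pp. 1219–1224, 1993.

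[8] V. D. Milman and A. Pajor, "Entropy and asymptotic geometry of non-symmetric convex bodies," *Adv. Math.*, vol. 152, pp. 314–335, 2000.

[9] O. Al-Ghattas and D. Gamarnik, "The Gaussian Rogers–Shephard–Spingarn inequality," arXiv:2612.45918.

[10] D. S. Dean and S. N. Majumdar, "Large deviations of extreme eigenvalues of random matrices," *Phys. Rev. Lett.*, vol. 97, 160201, 2006.

[11] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Information and Inference*, vol. 3, pp. 224–294, 2014.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[14] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

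[15] K. Fan and A. J. Hoffman, "Some metric inequalities in the space of matrices," *Proc. Amer. Math. Soc.*, vol. 6, pp. 111–116, 1955.

[16] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001, pp. 317–366.
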